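# Blocklength-Free Divergence Bounds for Near-Optimal Codes at a Weaker Eavesdropper

Claude

*Autonomous unpublished manuscript*

**Abstract.** A wiretap code can be built by placing a universal hash function in front of a code designed for the legitimate receiver alone. We ask how far the eavesdropper's observation of such a code can be from an i.i.d. sequence. We fix the maximal error probability and assume that the legitimate channel is discrete and memoryless, with positive dispersion and a unique capacity-achieving input, of full support. Suppose that a single-letter contraction coefficient $\eta$ of the two channels is smaller than 1. We prove that for every code whose size is $e^{-\Delta}$ times the optimum, the divergence at the eavesdropper is at most $\eta\Delta+O(1+\sqrt\Delta)$, uniformly in the blocklength $n$. Earlier bounds contain a term of order $\sqrt n$ even when $\Delta=0$. The slope $\eta$ is optimal. So is the threshold: for $\eta>1$, some codes with bounded $\Delta$ have divergence linear in $n$. We also prove a Gaussian version of the bound. When $\eta<1$ and the two discrete channels share a capacity-achieving input, we determine the leakage of every balanced universal hash function to within $O(1+\Delta)$. Finally, we show that a conjecture of Akcay on conditional Rényi entropy holds in our setting for bounded $\Delta$, and can fail when $\Delta$ grows arbitrarily slowly.

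## I. Introduction

In the wiretap channel of Wyner [1] and of Csiszár and Körner [2], a message has to reach one receiver and stay hidden from another. A convenient construction takes an ordinary channel code and precedes it by the inverse of a universal hash function [3], [4]. Finite-length bounds for hashed codes are given in [5]. Akcay [6], following the method of [7], analyzes the construction for an arbitrary capacity-achieving code. That analysis rests on a conjecture about the eavesdropper's Rényi entropy, because little is known about the output distribution of an unspecified code.

This paper asks what the size of a code alone implies about that distribution. Good codes are known to have approximately i.i.d. outputs in normalized divergence [8], [9]. For a code with message set $\mathbf A$ and fixed maximal error probability $\varepsilon$ on a channel $V$, Polyanskiy and Verdú [10] proved
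$$D(P_{Y^n}\|Q^n)\le nC_V-\log|\mathbf A|+O(\sqrt n),\tag{1}$$
where $C_V$ is the capacity and $Q$ is the capacity-achieving output distribution. Their proof covers Gaussian channels and discrete memoryless channels (DMCs) without zero entries. Liu, van Handel and Verdú [11] extended it to all DMCs. By data processing, (1) also holds at a degraded eavesdropper [10, Section IV-F]. A strong data processing inequality reduces the bound by a constant factor. It cannot remove the $\sqrt n$ term, since for $\varepsilon<1/2$ the left side of (1) is at least of that order. Smaller divergences are known for particular constructions, such as random codes and certain linear codes [8], [12]. We know of no bound below order $\sqrt n$ that holds for all optimal codes.

We show that the $\sqrt n$ term disappears at a strictly weaker eavesdropper. Let $\Delta$ be the number of nats by which the code falls short of the largest possible one, and let $Q_E$ be the eavesdropper's output under the capacity-achieving input of $V$. For the regular channels defined in Section III, we prove
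$$D(P_{E^n}\|Q_E^n)\le\eta\Big(\Delta+K\sqrt\Delta+\frac K{1-\eta}\Big)\qquad\text{if }\eta<1,\tag{2}$$
where $K$ depends only on $V$ and $\varepsilon$. In particular, the entire observation of an optimal code is within a bounded number of nats of noise, however long the code is.

As in [10], the proof uses Augustin's converse with a codeword-dependent threshold, together with a Poincaré inequality for the output log-likelihood. It also uses the comparison with erasure channels from [13], [14]. The new step is to take a randomly erased output of the code itself as the auxiliary distribution. An inequality of Chen and Shao [15] then bounds the error of the normal approximation in terms of the derivative of the divergence with respect to the erasure rate. The result is a differential inequality whose large solutions blow up, and this forces (2).

Sections II and III give the probabilistic tools and the model. Section IV contains a random coding lemma, and Section V studies erased outputs. In Section VI we prove (2) and its Gaussian version. In Section VII we show that the slope and the threshold are optimal. In Section VIII we apply the bound to universal hashing and to the conjecture of [6].

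## II. Preliminaries

Logarithms are natural, $|u|^+=\max(u,0)$, $\Phi$ is the standard normal distribution function, and $I(X\wedge Y)$ is the mutual information. We use the Donsker–Varadhan inequality
$$\mathbb E_Pf\le D(P\|P')+\log\mathbb E_{P'}e^f.\tag{3}$$
If $\mathbb Ee^{-\zeta}\le1$, then $\mathbb E|-\zeta|^+\le1$. In particular,
$$\mathbb E_P|\log(P/P')|\le D(P\|P')+2.\tag{4}$$

**Lemma 1** ([15, Theorem 2.1]). *Let $\xi_1,\dots,\xi_n$ be independent. Let $G=\sum_ig_i(\xi_i)$ have centered summands and variance 1. Let $R$ be a function of $(\xi_1,\dots,\xi_n)$ and $R_i$ a function of $(\xi_j)_{j\ne i}$. Then*
$$\sup_z|\Pr(G+R\le z)-\Phi(z)|\le6.1\sum_i\mathbb E|g_i|^3+\mathbb E|GR|+\sum_i\mathbb E|g_i(R-R_i)|.$$

The case $R=0$ is the Berry–Esseen theorem. It has the following consequence. If $G$ is a sum of independent variables, each within $b$ of its mean, and $G$ has variance $\sigma^2>0$, then for all $u$
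$$\Pr(u\le G<u+1)\le\frac{K_b}\sigma,\qquad\mathbb E\big[e^{-G}\mathbb 1(G\ge u)\big]\le\frac{K_be^{-u}}\sigma.\tag{5}$$

**Lemma 2.** *Let $\xi_1,\dots,\xi_n$ be independent. Let $G=\sum_ig_i(\xi_i)$ have centered summands and variance $\sigma^2$, with $\sum_i\mathbb E|g_i|^3\le b\sigma^2$. Let $L$ be a square-integrable function of $(\xi_1,\dots,\xi_n)$, let $L_i$ be a function of $(\xi_j)_{j\neq i}$, and put $\omega^2=\sum_i\mathbb E(L-L_i)^2$. Then for $0<\alpha<1$,*
$$\Pr\big(G-L+\mathbb EL\le\sigma\Phi^{-1}(\alpha)+K_\alpha(b+\omega)\big)\ge\alpha,$$
*where $K_\alpha$ is bounded on compact subsets of $(0,1)$.*

*Proof.* By the Efron–Stein inequality, $\operatorname{Var}L\le\omega^2$. Put $c=6.1b+2\omega$.

Suppose that $c<(1-\alpha)\sigma/2$. By Lemma 1 and the Cauchy–Schwarz inequality, the distribution function of $(G-L+\mathbb EL)/\sigma$ is within $c/\sigma$ of $\Phi$. The claim follows because $\Phi^{-1}(\alpha+c/\sigma)\le\Phi^{-1}(\alpha)+K_\alpha c/\sigma$.

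Otherwise $\sigma\le2c/(1-\alpha)$. Chebyshev's inequality gives $G-L+\mathbb EL\le(\sigma+\omega)/\sqrt{1-\alpha}$ with probability at least $\alpha$. This implies the claim after enlarging $K_\alpha$. ∎

## III. Channel Model

Let $V:\mathbf X\to\mathbf Y$ be the DMC to the legitimate receiver and $U:\mathbf X\to\mathbf E$ the DMC to the eavesdropper. The alphabets are finite and unreachable outputs are deleted. We do not assume that $U$ is degraded.

**Definition 1.** The channel $V$ is *regular* if its capacity-achieving input $P^*$ is unique and has full support, and its dispersion $v$, defined below, is positive. It is *singular* if, for each $y$, all positive entries $V(y|x)$ are equal. We put $\kappa=0$ if $V$ is singular and $\kappa=1/2$ otherwise.

Except in Theorem 2, $V$ is assumed to be regular. It may be singular or not. Put
$$Q=P^*V,\qquad Q_E=P^*U,\qquad\imath(x,y)=\log\frac{V(y|x)}{Q(y)}.$$
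Functions of letters, such as $\imath$, are extended to sequences by summation. By the optimality conditions for $P^*$, the variable $\imath(x,Y)$ has mean $C_V$ for every input $x$. Its variance is denoted by $v(x)$, and $v=\sum_xP^*(x)v(x)$. We write
$$\tau_n=nC_V+\sqrt{nv}\,\Phi^{-1}(\varepsilon),\qquad N_n=N_n(\varepsilon)=\tau_n+\kappa\log n.\tag{6}$$

For every input distribution $P$ we have $I(P;V)=C_V-D(PV\|Q)$. Hence the rows of $V$ are linearly independent. Otherwise a small perturbation of $P^*$ would have the same output and would also achieve capacity.

**Definition 2.** An $(n,\varepsilon)$-*code* consists of a deterministic encoder $e_0:\mathbf A\to\mathbf X^n$ and disjoint decoding sets $\mathbf D_a\subset\mathbf Y^n$ with $V^n(\mathbf D_a|e_0(a))\ge1-\varepsilon$ for all $a$. Let $A^*(n,\varepsilon)$ be the largest possible $|\mathbf A|$. The *gap* of the code is
$$\Delta=\log A^*(n,\varepsilon)-\log|\mathbf A|.$$

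Throughout, $0<\varepsilon<1$, the variable $A$ is uniform on $\mathbf A$, and $Y^n$ and $E^n$ are the outputs for $X^n=e_0(A)$.

**Definition 3.** The *contraction coefficient* of the pair $(V,U)$ is
$$\eta=\sup_{P\ne P^*}\frac{D(PU\|Q_E)}{D(PV\|Q)}.\tag{7}$$

**Remark 1.** If $U=W\circ V$, then $\eta$ is at most the largest total variation distance between two rows of $W$ (see [14]). Thus $\eta\le1$ for all degraded pairs, and $\eta<1$ unless two rows of $W$ have disjoint supports. For binary symmetric channels with crossover probabilities $0<q_V<q_U<1/2$, we have $\eta=(1-2q_U)^2/(1-2q_V)^2$.

The letter $K$ denotes a positive constant that may change from line to line. It never depends on $n$ or on the code. Unless stated otherwise, it depends only on $V$ and $\varepsilon$, and it is uniform for $\varepsilon$ in compact subsets of $(0,1)$.

## IV. Random Coding

The next lemma adapts the third-order random coding argument of [16], [17] to individual codewords. We use maximum likelihood decoding and count ties as errors. A codeword is *bad* if its error probability exceeds $\varepsilon$, and *good* otherwise. Any nonempty set of good codewords forms an $(n,\varepsilon)$-code.

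**Lemma 3.** *Let $P$ have full support and let $\delta>0$. There is a $K$, depending also on $P$ and $\delta$, such that the following holds for all large $n$ and all $0\le k\le n/2$. Draw $m$ codewords independently from $\mu=P^k\times(P^*)^{n-k}$, where*
$$\log m\le N_n-kD(PV\|Q)-K(1+\sqrt k).$$
*Then each codeword is bad with probability at most $\delta$.*

*Proof.* Let $j(x^n,y^n)=\log\big(V^n(y^n|x^n)/\mu V^n(y^n)\big)$. By Chebyshev's inequality, a codeword $x^n$ has the following two properties with probability at least $1-\delta/2$.

- The mean of $j(x^n,Y^n)$ is at least $nC_V-kD(PV\|Q)-K\sqrt k$. Only the first $k$ letters contribute to the fluctuation of this mean.
- Its variance $\sigma^2$ satisfies $\sigma^2\ge nv/4$ and $|\sigma^2-nv|\le K(k+\sqrt n)$. Hence $|\sigma-\sqrt{nv}|\le K(1+\sqrt k)$.

Put $\gamma=\tau_n-kD(PV\|Q)-K'(1+\sqrt k)$ with $K'$ large. For such a codeword, the Berry–Esseen theorem gives $\Pr(j<\gamma\mid x^n)\le\varepsilon-1/\sqrt n$.

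For a competing codeword $\bar X^n\sim\mu$,
$$\Pr\big(j(\bar X^n,y^n)\ge u\big)=\mathbb E\big[e^{-j}\mathbb 1(j\ge u)\mid Y^n=y^n\big]\le Kn^{-\kappa}e^{-u}.$$
The inequality is immediate if $\kappa=0$. If $\kappa=1/2$, choose a letter $y_0$ for which $V(y_0|\cdot)$ takes two different positive values. The inequality then follows from (5) whenever $y_0$ occurs at least $nQ(y_0)/4$ times in the last $n-k$ positions. This fails with exponentially small probability.

By the union bound and a second use of (5), the probability of an error with $j\ge\gamma$, averaged over the codebook, is at most
$$Kmn^{-\kappa-1/2}e^{-\gamma}+e^{-\Omega(n)}.$$
For $m$ as in the statement, this is at most $\delta/(2\sqrt n)$. By Markov's inequality, the corresponding probability given the codebook exceeds $1/\sqrt n$ with probability at most $\delta/2$. ∎

Taking $k=0$ and $\delta=1/2$, and enlarging $K$ to cover small $n$, we obtain
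$$\log A^*(n,\varepsilon)\ge N_n-K.\tag{8}$$

## V. Erased Outputs

In this section $X^n$ has an arbitrary distribution. For $S\subset\{1,\dots,n\}$ put
$$L_S=\log\frac{P_{Y_S}(Y_S)}{Q^S(Y_S)},\qquad D_S=\mathbb EL_S.$$

**Definition 4.** Let $S$ contain each index independently with probability $\rho$, independently of $(X^n,Y^n)$. We write $d(\rho)$ for the average of $D_S$ over $S$.

**Lemma 4.**

*(a) The function $d$ is a convex polynomial on $[0,1]$, with $d(0)=0$ and $0\le d'\le Kn$. In particular, $d(\rho)/\rho$ is nondecreasing and $d\le d'$.*

*(b) Averaged over $S$ as well, $\mathbb E\sum_{i\in S}(L_S-L_{S\setminus i})^2\le Kd'(\rho)$.*

*(c) If $\eta\le1$, then $D(P_{E^n}\|Q_E^n)\le d(\eta)$.*

*Proof.* Differentiation gives
$$d'(\rho)=\sum_i\mathbb E\big[D_{S\cup i}-D_{S\setminus i}\big].\tag{9}$$
For a fixed set $S'$ with $i\notin S'$, we have $D_{S'\cup i}-D_{S'}=\mathbb ED(P_{Y_i|Y_{S'}}\|Q)$. This lies in $[0,K]$ and is nondecreasing in $S'$, by convexity of the divergence. This proves (a).

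For $i\in S$ we have $L_S-L_{S\setminus i}=\log r$, where $r=P_{Y_i|Y_{S\setminus i}}/Q\le1/\min_yQ(y)$. On this bounded range,
$$r\log^2r\le K(r\log r-r+1).$$
Integrating against $Q$ gives $\mathbb E(L_S-L_{S\setminus i})^2\le K(D_S-D_{S\setminus i})$ for each $S$. Together with (9), this proves (b).

Part (c) is a form of the erasure comparison in [13], [14]. Let $\tilde V$ be $V$ followed by an erasure with probability $1-\eta$. Denote its output by $\tilde Y$ and put $\tilde Q=P^*\tilde V$. For every $P$,
$$D(P\tilde V\|\tilde Q)=\eta D(PV\|Q)\ge D(PU\|Q_E).$$
Start from $\tilde Y^n$, whose divergence from $\tilde Q^n$ is $d(\eta)$. Replace $(\tilde Y_i,\tilde Q)$ by $(E_i,Q_E)$, one coordinate at a time. By the chain rule, step $i$ changes the divergence by
$$\mathbb E\big[D(\pi U\|Q_E)-D(\pi\tilde V\|\tilde Q)\big]\le0,$$
where $\pi$ is the conditional law of $X_i$ given the other $n-1$ current outputs. ∎

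**Lemma 5.** *Let $h:\mathbf X\to\mathbb R$ have mean zero under $P^*$. Then, with $K$ depending also on $h$,*
$$\mathbb E|h(X^n)|\le K\sqrt{n\,(1+d(1/2))}.$$

*Proof.* Since the rows of $V$ are linearly independent, there is a $\varphi$ with $\sum_yV(y|x)\varphi(y)=h(x)$ for all $x$. It has mean zero under $Q$. For fixed $S$ and $\lambda>0$, inequality (3) and Hoeffding's lemma give
$$\lambda\,\mathbb E\Big|\sum_{i\in S}\varphi(Y_i)\Big|\le D_S+\log2+\frac{n\lambda^2\|\varphi\|_\infty^2}2.$$
Average over $S$ with $\rho=1/2$. The conditional mean of $\sum_{i\in S}\varphi(Y_i)$ given $X^n$ is $h(X^n)/2$. The claim follows by Jensen's inequality and optimization over $\lambda$. ∎

## VI. Divergence Bounds

**Lemma 6.** *For every $(n,\varepsilon)$-code and every $0<t\le1/2$,*
$$d(1-t)\le N_n-\log|\mathbf A|+K/t.\tag{10}$$

*Proof.* Let $1/2\le\rho<1$, and first fix the set $S$. Let $\Pr_a$ and $\mathbb E_a$ refer to the output law given $A=a$. Define
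$$Q_S=P_{Y_S}\times Q^{S^c},\qquad J_a=\log\frac{V^n(Y^n|e_0(a))}{Q_S(Y^n)}=\imath(e_0(a),Y^n)-L_S.$$
Let $\sigma_a^2$ be the variance of $\imath(e_0(a),Y^n)$ under $\Pr_a$, and let $\omega_a^2=\sum_{i\in S}\mathbb E_a(L_S-L_{S\setminus i})^2$.

The outputs are independent under $\Pr_a$. Apply Lemma 2 with $L=L_S$, $L_i=L_{S\setminus i}$ and $\alpha=\varepsilon+(1-\varepsilon)/(2\sqrt n)$. It gives $\Pr_a(J_a\le\theta_a)\ge\alpha$, where
$$\theta_a=\tau_n-\mathbb E_aL_S+K\big(1+\omega_a+|\sigma_a-\sqrt{nv}|\big).$$
Consequently
$$\Pr\nolimits_a(Y^n\in\mathbf D_a,\ J_a\le\theta_a)\ge\frac{1-\varepsilon}{2\sqrt n}.\tag{11}$$

Next we average $\theta_A$ over $A$ and $S$. Lemma 4(b) gives $\mathbb E\omega_A\le K\sqrt{d'(\rho)}$. Lemma 5 with $h(x)=v(x)-v$, together with $d(1/2)\le d'(\rho)$, gives
$$\mathbb E|\sigma_A-\sqrt{nv}|\le\frac{\mathbb E|\sigma_A^2-nv|}{\sqrt{nv}}\le K\sqrt{1+d'(\rho)}.$$
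Using (4) for the second bound below, we get
$$\mathbb E\theta_A\le\tau_n-d(\rho)+K\sqrt{1+d'(\rho)},\qquad\mathbb E|\theta_A-\tau_n|\le K(1+d'(\rho)).\tag{12}$$

Suppose that $V$ is not singular. The decoding sets are disjoint, so (11) implies
$$1\ge\sum_aQ_S(\mathbf D_a)\ge\frac{1-\varepsilon}{2\sqrt n}\sum_ae^{-\theta_a}.$$
By Jensen's inequality, $\log|\mathbf A|\le\mathbb E\theta_A+\frac12\log n+K$.

Suppose that $V$ is singular. We remove the logarithmic term by concentrating the auxiliary measure near the threshold, an idea also used in [18]. Here $\imath(x,y)=g(y)$ whenever $V(y|x)>0$, for a function $g$ with variance $v$ under $Q$. Thus, almost surely under $\Pr_a$, the variable $J_a$ equals $J=g(Y^n)-L_S$, which does not depend on $a$.

Put $w(u)=1/(1+(u-\tau_n)^2)$. The function $e^{-u}w(u)$ is nonincreasing. Under $Q_S$, the letters outside $S$ are i.i.d. and independent of $Y_S$. Hence (5) and (11) give
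$$\frac K{\sqrt{n-|S|+1}}\ge\mathbb E_{Q_S}w(J)\ge\sum_a\mathbb E_a\big[e^{-J}w(J)\mathbb 1(Y^n\in\mathbf D_a)\big]\ge\frac{1-\varepsilon}{2\sqrt n}\sum_ae^{-\theta_a}w(\theta_a).$$
Take logarithms and average over $S$. Jensen's inequality and the bound $\mathbb E[n/(n-|S|+1)]\le1/(1-\rho)$ give
$$\log|\mathbf A|\le\mathbb E\theta_A+2\log\big(1+\mathbb E|\theta_A-\tau_n|\big)+\tfrac12\log\tfrac1{1-\rho}+K.$$

In both cases, (12) yields a constant $K_1$ such that
$$d(\rho)\le N_n-\log|\mathbf A|+K_1+\tfrac12\log\tfrac1{1-\rho}+K_1\sqrt{d'(\rho)}\qquad(1/2\le\rho<1).\tag{13}$$

It remains to integrate this inequality. Put
$$\psi(\rho)=d(\rho)-N_n+\log|\mathbf A|-K_1-\tfrac12\log(2/t).$$
On $[1-t,1-t/2]$, the function $\psi$ is nondecreasing and satisfies $\psi\le K_1\sqrt{\psi'}$. If $\psi(1-t)>0$, then $(-1/\psi)'\ge K_1^{-2}$ on this interval, so $1/\psi(1-t)\ge t/(2K_1^2)$. Therefore $\psi(1-t)\le2K_1^2/t$ in every case, which proves (10). ∎

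Since $d\ge0$, inequalities (8) and (10) give
$$|\log A^*(n,\varepsilon)-N_n|\le K,\tag{14}$$
in agreement with the known third-order expansions [17]–[20]. They also give $d(1/2)\le\Delta+K$. Thus, for $h$ as in Lemma 5, every $(n,\varepsilon)$-code satisfies
$$\mathbb E|h(X^n)|\le K\sqrt{n(1+\Delta)}.\tag{15}$$

**Theorem 1.** *Let $V$ be regular. There is a $K=K(V,\varepsilon)$ such that, for every $n$, every $(n,\varepsilon)$-code with gap $\Delta$, and every $U$ with $\eta<1$,*
$$D(P_{E^n}\|Q_E^n)\le\eta\Big(\Delta+K\sqrt\Delta+\frac K{1-\eta}\Big).$$
*For every $U$ with $\eta\le1$, we also have $D(P_{E^n}\|Q_E^n)\le\Delta+K\sqrt n$.*

*Proof.* By (8) and (10), $d(1-t)\le\Delta+K/t$. For $t\le\min\{1/2,1-\eta\}$, Lemma 4 gives
$$D(P_{E^n}\|Q_E^n)\le d(\eta)\le\frac\eta{1-t}\,d(1-t)\le\eta(1+2t)(\Delta+K/t).$$
The first claim follows with $t=\min\{1/2,\,1-\eta,\,\Delta^{-1/2}\}$. For the second, use $d(\eta)\le d(1)\le d(1-t)+Knt$ with $t=1/(2\sqrt n)$. ∎

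Theorem 1 also applies to every subcode. This gives a strong data processing inequality for parts of the message, with no hashing and no dependence on $n$.

**Corollary 1.** *Let $V$ be regular and $\eta<1$. For every $(n,\varepsilon)$-code and every function $B$ of $A$,*
$$I(B\wedge E^n)\le\eta\Big(H(B)+\Delta+K\sqrt{H(B)+\Delta}+\frac K{1-\eta}\Big).$$

*Proof.* We have $I(B\wedge E^n)\le\sum_bP_B(b)D(P_{E^n|B=b}\|Q_E^n)$. The subcode $\{B=b\}$ has gap $\Delta-\log P_B(b)$. Apply Theorem 1 and the concavity of the square root. ∎

**Remark 2.** Theorem 1 needs the maximal error criterion, for a reason similar to [10, Remark 5]. Adding $|\mathbf A|/\sqrt n$ copies of a constant word raises the average error by at most $1/\sqrt n$, but it can raise the divergence to order $\sqrt n$. The following weaker conclusion does hold for average error.

**Corollary 2.** *Let $V$ be regular and $\eta<1$. Consider deterministic codes with average error probability at most $\varepsilon$ and $\log|\mathbf A_n|\ge N_n-O(1)$. For any sets $\mathbf B_n\subset\mathbf E^n$, if $Q_E^n(\mathbf B_n)\to0$, then $P_{E^n}(\mathbf B_n)\to0$.*

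*Proof.* Let $\varepsilon_a$ be the error probability of message $a$. For $0\le u\le\varepsilon\sqrt n/2$, the messages with $\varepsilon_a\le\varepsilon-u/\sqrt n$ form an $(n,\varepsilon-u/\sqrt n)$-code. By (14), their fraction is $O(e^{-cu})$ for some $c>0$. Since $\mathbb E\varepsilon_A\le\varepsilon$,
$$\mathbb E|\varepsilon_A-\varepsilon|^+\le\mathbb E|\varepsilon-\varepsilon_A|^+=O(1/\sqrt n).$$

Fix $0<\delta<1$. By Markov's inequality, deleting at most a fraction $\delta$ of the messages leaves an $(n,\varepsilon+O(1/\sqrt n))$-code. Its gap is bounded, by (14). By Theorem 1, its output $P'$ has bounded divergence from $Q_E^n$. Hence
$$P'(\mathbf B_n)\le\frac{D(P'\|Q_E^n)+\log2}{-\log Q_E^n(\mathbf B_n)}\to0.$$
Thus $\limsup_nP_{E^n}(\mathbf B_n)\le\delta$, and $\delta$ was arbitrary. ∎

For Gaussian channels, the Ornstein–Uhlenbeck semigroup takes the place of erasures.

**Theorem 2.** *Let $V$ and $U$ add Gaussian noise of variances $1$ and $\nu>1$, and require $\|e_0(a)\|^2\le np$ for all $a$, where $p>0$. Put*
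$$C_V=\tfrac12\log(1+p),\quad v=\frac{p(p+2)}{2(1+p)^2},\quad\kappa=\tfrac12,\quad Q_E=\mathcal N(0,\nu+p),\quad\eta=\frac{1+p}{\nu+p}.$$
*Then every $(n,\varepsilon)$-code satisfies (2), with $K=K(p,\varepsilon)$ and with $\Delta$ replaced by $\big|N_n-\log|\mathbf A|\big|^+$.*

*Proof.* Let $Q=\mathcal N(0,1+p)$, and let $\tilde Y^n\sim Q^n$ be independent of $(A,Y^n)$. Put
$$Z_\rho=\sqrt\rho\,Y^n+\sqrt{1-\rho}\,\tilde Y^n,\qquad L=\log\frac{dP_{Z_\rho}}{dQ^n},\qquad d(\rho)=\mathbb EL(Z_\rho).$$
Since $Z_\eta/\sqrt\eta$ has the law of $E^n$, the divergence to be bounded is $d(\eta)$. The law of $Z_\rho$ is a finite Gaussian mixture. De Bruijn's identity and the Gaussian logarithmic Sobolev inequality give
$$2\rho\,d'(\rho)=(1+p)\,\mathbb E\|\nabla L(Z_\rho)\|^2\ge2d(\rho).$$
Hence $d(\rho)$ and $d(\rho)/\rho$ are nondecreasing.

In the proof of Lemma 6, replace $Q_S$ by the distribution of the pair $(Y^n,\tilde Y^n)$ that has density $e^{L(Z_\rho)}$ with respect to $Q^n\times Q^n$. Then $J_a=\imath(e_0(a),Y^n)-L(Z_\rho)$.

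Put $r=np-\|e_0(a)\|^2$. The first term of $J_a$ has mean $nC_V-r/(2+2p)$ and variance $\sigma_a^2=nv-r/(1+p)^2$. In an orthonormal basis in which all coordinates of $e_0(a)$ are equal, it is an i.i.d. sum that satisfies the hypothesis of Lemma 2 with $b\le K$. In this basis take $\xi_i=(Y_i,\tilde Y_i)$, and let $L_i$ be the conditional mean of $L(Z_\rho)$ under $\Pr_a$ given the other pairs. The Gaussian Poincaré inequality gives
$$\omega_a^2\le(1+p)\,\mathbb E_a\|\nabla L(Z_\rho)\|^2.$$

We have $|\sigma_a-\sqrt{nv}|\le\sqrt r$, and $K\sqrt r-r/(2+2p)$ is bounded above. Therefore (11) holds with $\theta_a=\tau_n-\mathbb E_aL(Z_\rho)+K(1+\omega_a)$. Since $\mathbb E\omega_A^2\le2d'(\rho)$, the argument for nonsingular channels gives (13). The remaining steps of Lemma 6 and of the first claim of Theorem 1 are unchanged. ∎

**Remark 3.** For this channel, $N_n$ is the largest log code size under average error, up to $O(1)$ [16], [21].

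## VII. Sharpness of the Bounds

We return to DMCs. From here on, constants may also depend on $U$.

**Theorem 3.** *Let $V$ be regular.*

*(a) For every $0<\eta'<\eta$ there is a $K$, depending also on $\eta'$, with the following property. For all large $n$ and all $K\le\Delta_0\le n/K$, some $(n,\varepsilon)$-code has gap at most $\Delta_0$ and $D(P_{E^n}\|Q_E^n)\ge\eta'\Delta_0$.*

*(b) If $\eta>1$, then for all large $n$ some $(n,\varepsilon)$-code has gap at most $K$ and $D(P_{E^n}\|Q_E^n)\ge n/K$.*

*Proof.* For an input distribution $P$, write $D_V=D(PV\|Q)$ and $D_U=D(PU\|Q_E)$.

(a) By continuity, there is a $P$ of full support with $D_U>\eta'D_V$. Put
$$h(x)=\sum_eU(e|x)\log\frac{PU(e)}{Q_E(e)}.$$
Its mean under $P$ is $D_U$. Apply Lemma 3 with $\delta=1/4$ and the largest permitted $m$. Keep the good codewords for which $\sum_{i\le k}h(x_i)\ge kD_U-K\sqrt k$. By Chebyshev's inequality, at least half of the codewords are kept in some realization.

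By (14), the resulting gap is at most $kD_V+K(1+\sqrt k)$. Inequality (3) with $f=\sum_{i\le k}\log(PU/Q_E)(E_i)$ gives
$$D(P_{E^n}\|Q_E^n)\ge kD_U-K\sqrt k.$$
Take the largest $k$ for which the bound on the gap is at most $\Delta_0$. Then $k=\Delta_0/D_V-O(\sqrt{\Delta_0})$, and $k\le n/2$ in the stated range. This proves (a).

(b) We use superposition coding [22]. Choose $P$ of full support with $D_U>D_V$. For small $\lambda>0$, let $T$ be binary with
$$\Pr(T=1)=\lambda,\qquad P_{X|T=1}=P,\qquad P_{X|T=0}=\frac{P^*-\lambda P}{1-\lambda}.$$
Then $X\sim P^*$ and $I(T\wedge E)-I(T\wedge Y)=\lambda(D_U-D_V)+O(\lambda^2)$. We can therefore fix $\lambda$, $r$ and $\beta>0$ so that
$$I(T\wedge Y)+2\beta\le r\le I(T\wedge E)-2\beta.$$

Draw $\lceil e^{nr}\rceil$ centers independently from $P_T^n$. Each of $m=\lfloor e^{N_n-K}\rfloor$ messages independently selects a uniformly random center $t^n$ and draws its codeword from $P_{X|T}^n(\cdot|t^n)$. Every codeword has law $(P^*)^n$. A competitor that selects a different center is independent of the transmitted word and its output. Such competitors are covered by the proof of Lemma 3 with $k=0$.

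A competitor selects the same center with probability at most $e^{-nr}$. In that case, by Markov's inequality, its likelihood reaches that of the transmitted word with conditional probability at most
$$\frac{P_{Y|T}^n(Y^n|T^n)}{V^n(Y^n|X^n)}.$$
Outside an event of exponentially small probability, this ratio is at most $e^{-n(C_V-I(T\wedge Y)-\beta)}$. The union bound over these competitors is then at most $e^{-n\beta+o(n)}$. So the conclusion of Lemma 3 holds for this ensemble too.

Take $\delta=1/4$ and keep the good codewords $x^n$ that satisfy, with their centers $t^n$,
$$\sum_i\sum_eU(e|x_i)\log\frac{P_{E|T}(e|t_i)}{Q_E(e)}\ge n\big(I(T\wedge E)-\beta\big).$$
By the law of large numbers, at least half are kept in some realization, so the gap is bounded. Let $\bar P$ be the uniform mixture of $P_{E|T}^n(\cdot|t^n)$ over all centers. By (3),
$$D(P_{E^n}\|Q_E^n)\ge\mathbb E\log\frac{\bar P(E^n)}{Q_E^n(E^n)}\ge n\big(I(T\wedge E)-\beta\big)-\log\lceil e^{nr}\rceil\ge n\beta-\log2.\qquad∎$$

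**Remark 4.** The threshold is not determined by the capacities. Let $V$ be a binary erasure channel with erasure probability $q_V$, and let $U$ be binary symmetric with crossover probability $q_U$. Then $\eta=(1-2q_U)^2/(1-q_V)$, which can exceed 1 while $C_U<C_V$.

At $\eta=1$, the order $\sqrt n$ in Theorem 1 cannot be improved in general. For $U=V$ and $\varepsilon<1/2$, the divergence is at least $nC_V-\log|\mathbf A|$, which is $\Omega(\sqrt n)$ by (14).

## VIII. Universal Hashing on the Wiretap Channel

**Definition 5** ([6]). A random function $F:\mathbf A\to\mathbf M$ is *c-universal$_2$* if $\Pr(F(a)=F(a'))\le1/|\mathbf M|$ for all $a\ne a'$, and every preimage $F^{-1}\{m\}$ has $|\mathbf A|/|\mathbf M|$ elements.

The secret message $M$ is uniform on $\mathbf M$ and independent of the public function $F$. The sender chooses $A$ uniformly from $F^{-1}\{M\}$ and transmits $e_0(A)$. Then $A$ is uniform and independent of $F$. In this section we write
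$$\imath_U=\log\frac{U^n(E^n|X^n)}{Q_E^n(E^n)},\qquad L=\log\frac{P_{E^n}(E^n)}{Q_E^n(E^n)},\qquad j=\imath_U-L=\log\big(|\mathbf A|\,P_{A|E^n}(A|E^n)\big).$$

**Theorem 4.** *Let $V$ be regular and $\eta<1$, and suppose that $P^*$ also achieves the capacity $C_U$ of $U$. Let $v_U$ be the dispersion of $U$ at $P^*$, and let $Z$ be standard normal. For every $(n,\varepsilon)$-code and every c-universal$_2$ function $F$,*
$$\left|\,I(M\wedge E^nF)-\mathbb E\Big|nC_U+\sqrt{nv_U}\,Z-\log\frac{|\mathbf A|}{|\mathbf M|}\Big|^+\right|\le K(1+\Delta).$$

*Proof.* Put $\ell=\log(|\mathbf A|/|\mathbf M|)$ and
$$\zeta=\log\Big(|\mathbf M|\sum_{a:F(a)=F(A)}P_{A|E^n}(a|E^n)\Big).$$
Then $I(M\wedge E^nF)=\mathbb E\zeta$. As in the usual hashing argument [3], [7], universality gives $\mathbb E[e^\zeta\mid A,E^n]\le1+e^{j-\ell}$. We also have $\zeta\ge j-\ell$ and $\mathbb Ee^{-\zeta}\le1$. Hence
$$\mathbb E|j-\ell|^+-1\le I(M\wedge E^nF)\le\mathbb E|j-\ell|^++\log2.$$
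By Theorem 1 and (4), replacing $j$ by $\imath_U$ changes these bounds by at most $\mathbb E|L|\le K(1+\Delta)$.

Given $A=a$, the variable $\imath_U$ is a sum of independent bounded terms, with mean $nC_U$ and some variance $s_a^2$. By the mean central limit theorem [23], the Wasserstein-1 distance between such a sum and the normal law with the same mean and variance is at most the sum of the centered third absolute moments divided by $s_a^2$. This is at most $K$.

Finally, $\mathbb E|s_A-\sqrt{nv_U}|\le K\sqrt{1+\Delta}$. This follows from (15) if $v_U>0$. If $v_U=0$, then every $s_a$ is zero, because $P^*$ has full support. Since $|\cdot|^+$ is 1-Lipschitz, the theorem follows. ∎

**Remark 5.** Under these assumptions, suppose that $\Delta$ is bounded and $\log|\mathbf M|=n(C_V-C_U)+\sqrt n\,R_2$. Then the leakage equals
$$\mathbb E\Big|\sqrt n\big(R_2-\sqrt v\,\Phi^{-1}(\varepsilon)+\sqrt{v_U}\,Z\big)-\kappa\log n\Big|^++O(1).$$
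The choice of the code and of the hash function affects only the bounded term.

We turn to the conjecture. For the conditional Rényi entropy $H_{1+s}(A|E^n)=-\frac1s\log\mathbb E\,P_{A|E^n}(A|E^n)^s$ of [7], put
$$\Lambda_n=H(A|E^n)-H_{1+1/\sqrt n}(A|E^n)\ge0.$$
Conjecture 1 of [6] states that $\Lambda_n=O(\sqrt n)$ for all degraded pairs and all capacity-achieving codes.

**Theorem 5.** *Let $V$ be regular.*

*(a) If $\eta\le1$, and in particular if $U$ is degraded, then every $(n,\varepsilon)$-code satisfies $\Lambda_n\le K\sqrt{n(1+\Delta)}$.*

*(b) Suppose that $\eta<1$ and that $P^*$ does not achieve $C_U$. For every sequence $\Delta_n\to\infty$ there are $(n,\varepsilon)$-codes with gap at most $\Delta_n$ for large $n$ and with $\Lambda_n/\sqrt n\to\infty$.*

*Proof.* Put $s=1/\sqrt n$, $I_U=I(P^*;U)$ and $h(x)=D(U(\cdot|x)\|Q_E)-I_U$. Then
$$\Lambda_n=\frac1s\log\mathbb Ee^{sj}-\mathbb Ej.$$

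(a) We may assume $n\ge4$. By Theorem 1, (15) and $\Delta\le Kn$,
$$\mathbb Ej=nI_U+\mathbb Eh(X^n)-D(P_{E^n}\|Q_E^n)\ge nI_U-K\sqrt{n(1+\Delta)}.$$
Since $2s\le1$, we have $\mathbb Ee^{-2sL}\le1$. The Cauchy–Schwarz inequality and Hoeffding's lemma give
$$(\mathbb Ee^{sj})^2\le\mathbb Ee^{2s\imath_U}\le e^{2snI_U+K}\,\mathbb Ee^{2sh(X^n)}.$$

For $u>0$ let $p_u=\Pr(h(X^n)\ge u\sqrt n)$. If $p_u>0$, this event defines a subcode with gap $\Delta-\log p_u$. Applying (15) to that subcode gives $p_u\le e^{1+\Delta-u^2/K_2}$ for a constant $K_2$. Hence $p_u\le e^{-u^2/(2K_2)}$ for $u\ge\sqrt{2K_2(1+\Delta)}$. Integrating this tail gives
$$\log\mathbb Ee^{2sh(X^n)}\le K\sqrt{1+\Delta}.$$
The last three displays prove (a).

(b) Since $P^*$ does not achieve $C_U$, the function $h$ is not constant. Fix $u>0$. By the central limit theorem, each of the events $h(x^n)\ge u\sqrt n$ and $h(x^n)\le-u\sqrt n$ has $(P^*)^n$-probability at least some $q>0$ for large $n$.

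Apply Lemma 3 with $k=0$, $\delta=q/8$ and the largest permitted $m$. With probability at least $1/2$, at most $qm/4$ codewords are bad. With probability tending to 1, each of the two events contains at least $3qm/4$ codewords. We can therefore form a code from $\lfloor qm/2\rfloor$ good codewords of each kind. Denote its halves by $+$ and $-$. Each has gap at most a constant $K_u$.

By Theorem 1 applied to each half, and after enlarging $K_u$,
$$\mathbb E[L\mid\pm]=D(P_{E^n|\pm}\|Q_E^n)-D(P_{E^n|\pm}\|P_{E^n})\in[-\log2,\,K_u].$$
Jensen's inequality gives $\mathbb Ee^{sj}\ge\frac12e^{s\mathbb E[j|+]}$. Therefore
$$\Lambda_n\ge\tfrac12\big(\mathbb E[j\mid+]-\mathbb E[j\mid-]\big)-\sqrt n\log2\ge(u-\log2)\sqrt n-K_u-1.$$
Letting $u$ tend to infinity sufficiently slowly with $n$ proves (b). ∎

**Remark 6.** Part (b) applies when $V$ is binary symmetric with crossover probability in $(0,1/2)$ and $U=W\circ V$, where $W$ is a Z-channel with crossover probability in $(0,1)$. With $\Delta_n=o(n)$, the codes achieve capacity. So the conjecture of [6] is false as stated. By part (a), it is true for regular $V$ and codes of bounded gap under maximal error.

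## IX. Conclusion

For a regular DMC and a fixed maximal error probability, the coefficient $\eta$ governs how visible a code of bounded gap can be to an eavesdropper. The divergence is bounded if $\eta<1$, is at most of order $\sqrt n$ if $\eta=1$, and can be of order $n$ if $\eta>1$. Below the threshold, the largest divergence grows with the gap at slope $\eta$. These bounds determine the leakage of hashed codes of bounded gap up to a constant when $\eta<1$ and the channels share a capacity-achieving input, and they give a corrected form of the conjecture in [6]. We have not determined whether the divergence tends to zero for exactly optimal codes when $\eta<1$.
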